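# The Min-Max Regret of Non-Stationary Online Regression, to a Fraction of One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online regression algorithm that competes with a constantly drifting sequence of linear functions suffers a positive average regret. We determine how small this regret can be when both inputs and labels are adversarial. In dimension $d$, with mean squared drift $\nu^2$, the long-run min-max regret per round lies between $F(\nu\sqrt{d-1})$ and $F(\nu\sqrt d)$ for an explicit function $F$. The upper bound holds for the LASER algorithm of Vaits, Moroshko and Crammer, so no algorithm can improve on LASER by more than one dimension. We then determine how much of this dimension can be saved. As $d\to\infty$, uniformly in $\nu$, the regret is $F(\nu\sqrt D)$ with $D=d-1+(1-\theta)_+^2+o(1)$ and $\theta=(2\nu^2d^7)^{1/6}$. In particular, it is possible to beat the zero predictor precisely up to the critical drift $\nu^2=1/(d-1+o(1))$.

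## I. Introduction

In online regression an algorithm receives an input, predicts a real value, and then observes the label and suffers the squared error. In a non-stationary environment its loss is compared with that of a slowly changing sequence of linear functions.

For this setting Vaits, Moroshko and Crammer [1] (see also [2]) designed LASER, which makes the min-max prediction under the pretence that the current round is the last. With unit bounds on inputs and labels, and drift $\nu$ per round, their bound on its average regret is $3(2d^2\nu^2)^{1/3}$. We ask how much is lost in this analysis, and how much is lost by looking only one step ahead.

The answer is expressed by the function
$$F(\delta)=\inf_{0<\eta<1}\Big(\eta+\delta^2\,\frac{1-\eta}{\eta^2}\Big).$$
For $0<\delta<1$ the minimizer solves $\eta^3=\delta^2(2-\eta)$, and $F(\delta)<1$. For $\delta\ge1$ we have $F(\delta)=1$, which is the guarantee of always predicting zero. Also $F(\delta)\le3(\delta/2)^{2/3}$, with ratio tending to one as $\delta\to0$.

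Sec. II defines the problem, Sec. III recasts it as a control problem for the adversary, and Sec. IV reviews earlier work. In Sec. V-A we bound the average regret of LASER by $F(\nu\sqrt d)$, which improves the bound of [1] by a factor of at least $2d^{1/3}$. In Sec. V-B we show that every algorithm suffers at least $F(\nu\sqrt{d-1})$. For example, if $d=100$ and $\nu^2=1/1200$, the bound of [1] exceeds $7$, while the min-max value lies between $0.664$ and $0.667$.

In Sec. V-C we resolve the remaining dimension. For very slow drift, only a vanishing part of it can be saved. As the drift grows a fraction $2\theta-\theta^2$ can be saved, and after a phase transition at $\theta=1$ all of it can. The longer proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $(x)_+=\max\{x,0\}$, and $\lambda_1(P)\ge\lambda_2(P)\ge\cdots$ for the eigenvalues of a symmetric matrix $P$. A bar denotes a complement, as in $\bar h=1-h$.

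## II. Non-Stationary Online Learning

On round $t$ the adversary presents $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, a deterministic algorithm predicts $\hat y_t$, and the adversary reveals $y_t\in[-1,1]$. For a sequence $u=(u_1,\dots,u_T)$ in $\mathbb R^d$ let
$$L_T(\mathrm{alg})=\sum_t(y_t-\hat y_t)^2,\qquad L_T(u)=\sum_t(y_t-u_t^\top x_t)^2,\qquad V(u)=\sum_{t<T}\|u_{t+1}-u_t\|^2 .$$
The min-max regret per round at drift $\nu>0$ is
$$R_d(\nu)=\limsup_{T\to\infty}\frac1T\,\inf_{\mathrm{alg}}\ \sup_{(x_t,y_t)}\ \sup_{\|u_1\|\le1,\ V(u)\le\nu^2T}\big[L_T(\mathrm{alg})-L_T(u)\big].$$
As in the analysis of LASER in [1], the later vectors $u_t$ are not confined to a ball.

LASER is derived from a game in which drift is penalized. Given $c>0$, fix any $b\in(0,c)$; its choice will not affect our limits. Put $Q_T(u)=b\|u_1\|^2+cV(u)+L_T(u)$. The value per round of this game is
$$\rho_d(c)=\limsup_{T\to\infty}\frac1T\,\inf_{\mathrm{alg}}\ \sup_{(x_t,y_t)}\big[L_T(\mathrm{alg})-\min_uQ_T(u)\big].$$
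All our lower bounds also hold with $\liminf$. If $\|x_t\|\le X$ and $|y_t|\le Y$, replace $\nu$ by $\nu X/Y$ and $c$ by $c/X^2$, and multiply the values by $Y^2$.

Let $H:[0,\infty)\to[0,1)$ be the inverse of $\eta\mapsto\eta^2/(1-\eta)$. It is increasing and concave, $H(z)\le\sqrt z$, and $H(z)\sim\sqrt z$ as $z\to0$. For every $D\ge0$,
$$F(\nu\sqrt D)=\inf_{c>0}\big[H(D/c)+c\nu^2\big].\tag{1}$$

## III. The Last-Step Algorithm and the Min-Max Game

### A. The LASER algorithm

Put $q=1/c$, $w_1=0$ and $P_1=b^{-1}I$. On round $t$ define
$$r_t=x_t^\top w_t,\qquad s_t=x_t^\top P_tx_t,\qquad h_t=\frac{s_t}{1+s_t},\qquad k_t=\bar h_tP_tx_t ,$$
and update
$$w_{t+1}=w_t+k_t(y_t-r_t),\qquad P_{t+1}=P_t-\frac{k_tk_t^\top}{\bar h_t}+qI=(P_t^{-1}+x_tx_t^\top)^{-1}+qI .$$
LASER predicts $\hat y_t=\bar h_tr_t$. These quantities depend only on the data, so we may use them to study any algorithm. Summing the updates gives
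$$\sum_{t\le T}\frac{k_tk_t^\top}{\bar h_t}=P_1+TqI-P_{T+1}.\tag{2}$$

The following is the dynamic program of [1, Lemma 2] in Kalman filter form. It follows by completing a square once per round.

**Lemma 1.** For every $v\in\mathbb R^d$,
$$\min_u\big[Q_T(u)+c\|v-u_T\|^2\big]=(v-w_{T+1})^\top P_{T+1}^{-1}(v-w_{T+1})+\sum_{t\le T}\bar h_t(y_t-r_t)^2 .$$
In particular $\min Q_T=\sum_t\bar h_t(y_t-r_t)^2$. The same holds under the constraint $u_1=0$ if the recursion starts from $P_1=0$.

### B. Random adversaries

A *strategy* chooses $x_t$ and a finitely supported distribution of $y_t$ as functions of the past. Let $m_t$ and $\sigma_t^2\le1-m_t^2$ be the conditional mean and variance of $y_t$. The *payoff* of round $t$ is
$$\pi_t=h_t\sigma_t^2-\bar h_t(m_t-r_t)^2 .$$
A round is *idle* if $x_t=0$ and $y_t=0$. Its payoff is zero.

Call $u$ *closed* if $u_1=u_T=0$. Let $\Pi_T(c)$ be the value of the $T$-round penalized game with only closed sequences allowed. Closed sequences can be concatenated at no cost, so $\Pi_T(c)$ is superadditive in $T$. By Fekete's lemma,
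$$\rho_d^\circ(c):=\lim_T\frac{\Pi_T(c)}T=\sup_T\frac{\Pi_T(c)}T\le\rho_d(c).$$

**Lemma 2.** (a) The value of the $T$-round penalized game is the supremum of $\mathbb E\sum_{t\le T}\pi_t$ over strategies.

(b) For every strategy, with the recursion started from $P_1=0$, and all $T,n\ge1$,
$$(T+n+1)\,\rho_d^\circ(c)\ \ge\ \mathbb E\sum_{t\le T}\pi_t-\frac cn\,\mathbb E\|w_{T+1}\|^2 .$$

*Proof.* Predictions may be restricted to $[-1,1]$. For any bounded $f$, the minimax theorem gives
$$\min_{\hat y}\sup_y\big[(y-\hat y)^2+f(y)\big]=\sup\big[\operatorname{Var}(y)+\mathbb Ef(y)\big],$$
where the right supremum is over finitely supported distributions. By backward induction, as in [3], the value of the game is $\sup\mathbb E[\sum_t\sigma_t^2-\min Q_T]$. Lemma 1 turns this into (a).

For (b), take the minimizer in Lemma 1 with $u_1=0$ and $u_{T+1}=v=w_{T+1}$. Append $n+1$ idle rounds, and return to the origin in $n$ equal steps. The resulting closed sequence costs $\sum_t\bar h_t(y_t-r_t)^2+c\|w_{T+1}\|^2/n$. Every algorithm has expected loss at least $\mathbb E\sum_t\sigma_t^2$. ∎

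The next lemma lets us work only with the penalized game. Its proof is in Appendix A.

**Lemma 3.** $\displaystyle\inf_{c>0}[\rho_d^\circ(c)+c\nu^2]\le R_d(\nu)\le\inf_{c>0}[\rho_d(c)+c\nu^2]$.

### C. Discussion

The payoff shows a conflict for the adversary. Labels have full variance only if $m_t=0$, and the second term vanishes only if $m_t=r_t$. So the adversary wants $r_t=x_t^\top w_t$ to be small.

It can choose inputs nearly orthogonal to $w_t$, which gives up one direction. Or it can bias the labels to keep $w_t$ short, which costs $\bar h_t(m_t-r_t)^2$. We will bound both costs from below, and show that a combination of the two methods attains the bound.

## IV. Related Work

Last-step min-max prediction goes back to Forster [4] and Takimoto and Warmuth [5]. The closest exact result with drift is that of Koolen, Malek, Bartlett and Abbasi-Yadkori [6]. They solve the penalized game for time series, where there are no inputs to choose, and obtain regret of order $T/\sqrt c$. For stationary regression, exact min-max strategies are known when the inputs are given in advance [7] or obey additional constraints [8]. Here the inputs are chosen freely and adaptively from the unit ball, and this freedom determines the answer.

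Another line of work bounds regret by the path length $V^{(1)}=\sum_t\|u_{t+1}-u_t\|$ over a bounded domain. After Baby and Wang [9] and Zhang, Zhao and Sugiyama [10], Li et al. [11] obtained the min-max rate for exp-concave losses up to logarithmic factors. Its term for slow drift is $(dT)^{1/3}(V^{(1)})^{2/3}$, so the exponent of $d$ in our first bound agrees with theirs. Jacobsen and Cutkosky [12] give bounds that match in order for a loss-dependent measure of drift. These results concern other comparison classes, and they identify orders of growth rather than the value of the game.

Several of our tools have precedents. Steady-state analysis of the Riccati recursion is classical in stochastic tracking [13]. Adversaries that play orthogonally to an accumulated vector appear in online linear optimization [14]. The potential in Appendix C is a Gaussian scale mixture of the kind used in shrinkage estimation [15], and the bound it yields is an analogue of Hardy's inequality.

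## V. Regret Bounds

Our first theorem holds in every dimension.

**Theorem 4.** For all $d\ge1$ and $c,\nu>0$,
$$H\Big(\frac{d-1}c\Big)\le\rho_d^\circ(c)\le\rho_d(c)\le H\Big(\frac dc\Big),\qquad F(\nu\sqrt{d-1})\le R_d(\nu)\le F(\nu\sqrt d).$$
LASER achieves the first upper bound. With a suitable $c$ it achieves the second whenever that bound is below $1$.

The second theorem locates the values inside these intervals.

**Theorem 5.** There is a sequence $\varepsilon_d\to0$ such that, for all $c,\nu>0$,
$$\rho_d(c)=H(D/c),\qquad R_d(\nu)=F(\nu\sqrt{D'})$$
for some $D,D'$ satisfying
$$\big|D-(d-1)-(1-\theta)_+^2\big|\le\varepsilon_d,\qquad\theta=(d^5/c)^{1/4},$$
$$\big|D'-(d-1)-(1-\theta')_+^2\big|\le\varepsilon_d,\qquad\theta'=(2\nu^2d^7)^{1/6}.$$

Since $F(\delta)<1$ exactly when $\delta<1$, the two theorems give the critical drift.

**Corollary 6.** For $d\ge2$ let $\nu_d=\inf\{\nu:R_d(\nu)=1\}$. Then $d-1\le\nu_d^{-2}\le d$, and $\nu_d^{-2}=d-1+o(1)$.

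Throughout the analysis we use
$$\eta=H(dq),\qquad p=\frac{\eta}{\bar\eta},\qquad\alpha=H'(dq)=\frac1{p(p+2)},\qquad U=\alpha q=\frac{\eta\bar\eta}{(2-\eta)d}.$$
Thus $dq=p^2/(1+p)$. The number $U$ is the value of one dimension. Indeed, $H'$ decreases while $z^2H'(z)=H(z)^3/(2-H(z))$ increases, so for $d\ge2$ and $0\le a\le1$,
$$aU\le\eta-H((d-a)q)\le aU\Big(\frac d{d-1}\Big)^2.\tag{3}$$

### A. Analysis of the LASER algorithm

By Lemma 1 and a direct expansion,
$$L_T(\mathrm{LASER})-\min Q_T=\sum_th_t\big(y_t^2-\bar h_tr_t^2\big)\le\sum_th_t .\tag{4}$$
Since $h_t=x_t^\top k_t\le\|k_t\|$, we have $h_t\le H(\|k_t\|^2/\bar h_t)$. Jensen's inequality and the trace of (2) give, for every $T$,
$$L_T(\mathrm{LASER})\le\min Q_T+T\,H\Big(\frac dc+\frac d{bT}\Big).$$
Together with (1), this proves the upper bounds of Theorem 4.

LASER can indeed pay for all $d$ dimensions. Let the inputs cycle through the coordinate vectors, and let the labels of each coordinate alternate between $1$ and $-1$. In each coordinate $s$ follows the map $s\mapsto s/(1+s)+dq$, so $h_t\to\eta$ and $r_ty_t\to-\eta/(2-\eta)$. By (4), the penalized regret per round tends to
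$$\eta\Big(1-\frac{\bar\eta\,\eta^2}{(2-\eta)^2}\Big)\ge\eta-\frac{\eta^3}4 .$$
If $c/d^2\to\infty$, then $\eta^3=o(U)$. So for $d^2\ll c\ll d^5$, the worst case of LASER is $H((d-o(1))/c)$, whereas the min-max value is $H((d-1+o(1))/c)$ by Theorem 5. In this range the last-step rule loses asymptotically one full dimension.

### B. A lower bound in every dimension

The case $d=1$ is trivial, so let $d\ge2$. Define $\mu_1>0$ by $\mu_1^2/(1+\mu_1)=(d-1)q$, and put $\mu_j=\mu_1-(j-1)q$. Then
$$\mu_d=\frac{\mu_1}{1+\mu_1}=H((d-1)q).$$

Start from $P_1=0$ and idle until $P_t\succeq\mu_1I$. From then on, let $x_t$ be a unit vector that is orthogonal to $w_t$ and lies in the span of the two leading eigenvectors of $P_t$. Let $y_t$ be a fair random sign. We claim that
$$\lambda_{j+1}(P_t)\ge\mu_j\qquad(1\le j\le d-1)\tag{5}$$
on all these rounds.

It holds initially. Assume it holds at time $t$, and let $\tilde P\preceq P_t$ have the same eigenvectors as $P_t$, with eigenvalues $\mu_1,\mu_1,\mu_2,\dots,\mu_{d-1}$. Then $\tilde Px_t=\mu_1x_t$, so $(\tilde P^{-1}+x_tx_t^\top)^{-1}$ has eigenvalues $\mu_1,\dots,\mu_d$. The update is monotone in $P_t$, and hence $\lambda_{j+1}(P_{t+1})\ge\mu_{j+1}+q=\mu_j$.

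By (5) we have $s_t\ge\mu_1$. Since $m_t=r_t=0$, the payoff is $\pi_t=h_t\ge H((d-1)q)$. Moreover $w_t$ is a martingale, and (2) gives $\mathbb E\|w_{T+1}\|^2\le dqT$. Lemma 2(b), with $n=\lceil\sqrt T\rceil$ and $T\to\infty$, yields $\rho_d^\circ(c)\ge H((d-1)q)$. Lemma 3 and (1) complete the proof of Theorem 4. ∎

### C. Analysis of the last dimension

We prove Theorem 5 in four steps. We first write the adversary's shortfall from $\eta$ as a sum of nonnegative costs. Lemmas 7 and 8 bound these costs from below. Lemma 9 provides a matching strategy. Finally we combine the bounds.

Fix a $T$-round strategy and write $\langle\xi\rangle=\frac1T\mathbb E\sum_t\xi_t$. Define
$$A_t=\alpha\bar h_t\big(\|P_tx_t\|^2-2ps_t+p^2\big)+h_t(1-\sigma_t^2),$$
$$B=\frac\alpha T\,\mathbb E\operatorname{Tr}P_{T+1},\qquad C_t=\bar h_t(m_t-r_t)^2 .$$
Since $\alpha\bar h_t(p^2-2ps_t)=\alpha p^2-h_t$, we have $\pi_t=\alpha p^2+\alpha\|k_t\|^2/\bar h_t-A_t-C_t$. Using (2) and $\alpha(p^2+dq)=\eta$, we obtain
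$$\langle\pi\rangle=\eta-S+\frac{\alpha d}{bT},\qquad S:=\langle A\rangle+B+\langle C\rangle .\tag{6}$$
Also $\|P_tx_t\|\ge s_t$ and $s_t-p=(h_t-\eta)/(\bar h_t\bar\eta)$, so
$$A_t\ge\frac{(h_t-\eta)^2}{\eta(2-\eta)\bar h_t}+h_t(1-\sigma_t^2)\ge0 .\tag{7}$$

In the next two lemmas $0<\epsilon\le1/100$, $d\ge24/\epsilon$, and $T$ is sufficiently large in terms of $d,b,c,\epsilon$. The strategy is any one with $S\le U$, and the constants in $O(\epsilon)$ are absolute. The first lemma says that a long $w_t$ costs the adversary a dimension.

**Lemma 7.** With $\omega^2=\frac12+\eta/\epsilon^3$,
$$\Big\langle\frac{\|w\|^2}{\|w\|^2+\omega^2}\Big\rangle\le\frac{\langle A\rangle+B}U+O(\epsilon).$$

The proof is in Appendix B. The second lemma says that keeping $w_t$ short is costly too.

**Lemma 8.** With $\Theta=d^2\eta(2-\eta)/4$ and $W_0=d\eta/(2\epsilon^3)$,
$$\Big\langle\frac\Theta{\|w\|^2+W_0}\Big\rangle\le\frac{\langle C\rangle+\langle A\rangle\mathbf 1_{\{\eta>1/2\}}}U+O(\epsilon).$$

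The proof is in Appendix C. The matching strategy is constructed in Appendix D.

**Lemma 9.** If $d\to\infty$ and $d\sqrt\eta\to\theta\in[0,1)$, then $\rho_d^\circ(c)\ge\eta-(2\theta-\theta^2+o(1))U$.

*Proof of Theorem 5.* Define $D^-(c)\le D^+(c)$ in $[d-1,d]$ by $\rho_d^\circ(c)=H(D^-/c)$ and $\rho_d(c)=H(D^+/c)$. We show that both satisfy the estimate claimed for $D$.

To prove uniformity in $c$, it suffices to consider sequences with $d\to\infty$ and $(d^5/c)^{1/4}\to\theta\in[0,\infty]$. Since $(d^5/c)^{1/4}=d\sqrt\eta\,\bar\eta^{-1/4}$, we also have $d\sqrt\eta\to\theta$.

The lower bound on $D^-$ follows from Theorem 4 if $\theta\ge1$, and from Lemma 9 and (3) otherwise. For the upper bound on $D^+$, by Lemma 2(a), (3) and (6), we need
$$S/U\ge1-(1-\theta)_+^2-o(1)$$
for all strategies with $T$ large. This is trivial if $\theta=0$ or $S>U$. Otherwise fix $\epsilon$ and consider two cases.

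If $0<\theta<\infty$, then $\eta\to0$, $\omega^2\to\frac12$, $W_0\to0$ and $\Theta\to\theta^2/2$. Adding Lemmas 7 and 8 gives
$$\frac SU+O(\epsilon)+o(1)\ \ge\ \inf_{W>0}\Big(\frac{2W}{2W+1}+\frac{\theta^2}{2W}\Big)=\inf_{0<z<1}\Big(z+\frac{\theta^2}z-\theta^2\Big)=1-(1-\theta)_+^2 .$$

If $\theta=\infty$, Lemma 8 gives
$$\Big\langle\frac{\omega^2}{\|w\|^2+\omega^2}\Big\rangle\le\Big\langle\frac{\omega^2+W_0}{\|w\|^2+W_0}\Big\rangle=O\Big(\frac{\omega^2+W_0}\Theta\Big)\to0 .$$
Lemma 7 then gives $S/U\ge1-O(\epsilon)-o(1)$. Letting $\epsilon\to0$ proves the claim for $D^\pm$.

We turn to $R_d(\nu)$. By Lemma 3 it lies between the two numbers $\inf_c[H(D^\pm(c)/c)+c\nu^2]$. Again pass to a subsequence on which $\theta'$ has a limit.

Suppose that the limit is finite, so that $F(\nu\sqrt d)\to0$. Consider these two infima, and those in (1) with $D\in[d-1,d]$. In each of them, only values of $c$ satisfying
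$$H((d-1)/c)+c\nu^2\le(1+1/d)F(\nu\sqrt d)$$
matter. For such $c$, the quantity $\sqrt{d/c}+c\nu^2$ is within a factor $1+o(1)$ of its minimum. This forces $c\sim(\sqrt d/(2\nu^2))^{2/3}$, that is, $(d^5/c)^{1/4}\sim\theta'$. Hence $D^\pm(c)=d-1+(1-\theta')_+^2+o(1)$ for all these $c$. The claim follows from (1) and the continuity of $F$.

Suppose that $\theta'\to\infty$. The lower bound is Theorem 4. For any $D\in[d-1,d]$, the infimum defining $F(\nu\sqrt D)$ can be restricted to $\eta\ge\frac12\min\{1,\nu^2D\}^{1/3}$. For large $d$, the corresponding values of $c$ in (1) satisfy $d^5/c\ge1$. For them $D^+(c)\le d-1+o(1)$ uniformly, which gives the upper bound. ∎

## VI. Summary and Conclusions

We determined the long-run min-max regret of online regression under squared drift, to within one dimension for every $d$, and to a vanishing fraction of a dimension as $d$ grows. The bound of [1] can be improved by a factor of at least $2d^{1/3}$ without changing the algorithm. Changing the algorithm gains at most one further dimension, and the attainable fraction of it is $1-(1-\theta)_+^2$.

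The algorithm that realizes this last gain is the min-max strategy obtained by backward induction, and we do not give an efficient implementation. It would also be interesting to find the exact value for a fixed $d\ge2$, and the analogue of $F$ when all the vectors $u_t$ must lie in a fixed ball.

## Appendix

### A. Proof of Lemma 3

The upper bound holds because $Q_T(u)\le L_T(u)+b+c\nu^2T$ for every admissible $u$.

For the lower bound, let $\Gamma_T(v)\in[0,T]$ be the min-max regret against closed sequences with $V(u)\le v$. Concatenation gives $\Gamma_{T+T'}(v+v')\ge\Gamma_T(v)+\Gamma_{T'}(v')$. Hence
$$g(v)=\lim_T\Gamma_T(Tv)/T=\sup_T\Gamma_T(Tv)/T$$
exists. It is nondecreasing and midpoint concave, and therefore concave. Clearly $R_d(\nu)\ge g(\nu^2)$.

The best closed sequence in the penalized game has $cV(u)\le T$, by comparison with $u=0$. For each integer $0\le j\le\lceil T/c\rceil$, take an algorithm with predictions in $[-1,1]$ and regret at most $\Gamma_T(j)+1$ against closed sequences with $V(u)\le j$.

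For the squared loss on $[-1,1]$, the Aggregating Algorithm loses at most $2\ln N$ more than the best of $N$ experts [16]. Apply it to these algorithms and consider $j=\lceil V(u)\rceil$. We get
$$\Pi_T(c)\le\max_j\,[\,Tg(j/T)-cj\,]+c+O(\ln T).$$
Therefore $\rho_d^\circ(c)\le\sup_{v\ge0}[g(v)-cv]$.

Let $c_0\ge0$ be a supergradient of $g$ at $\nu^2$. For $c>c_0$ it follows that $\rho_d^\circ(c)+c\nu^2\le g(\nu^2)+(c-c_0)\nu^2$. Let $c\downarrow c_0$. ∎

### B. Proof of Lemma 7

Put $\kappa=\epsilon/\sqrt\alpha$ and define the potential
$$\Psi_t=\max_{\|v\|^2+v_0^2=1}\big[v^\top P_tv+2\kappa(v^\top w_t+\omega v_0)\big]\ge0 .$$
Fix a round, drop its index, and let $(v,v_0)$ be a maximizer. For some multiplier $\mu$,
$$Pv+\kappa w=\mu v,\qquad\kappa\omega=\mu v_0 .\tag{8}$$
Changing the sign of a coordinate cannot increase the objective. Hence $v_0>0$, $\mu>0$, and $v_iw_i\ge0$ in an eigenbasis of $P$. From $(\mu-\lambda_i)v_i=\kappa w_i$ we then get $\kappa|w_i|\le\mu|v_i|$ for every $i$. So $\|v\|/v_0\ge\|w\|/\omega$, that is,
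$$\|v\|^2\ge\frac{\|w\|^2}{\|w\|^2+\omega^2}.\tag{9}$$

*The cost of observing the direction $v$.* Put $z=v^\top Px$, $Z=\alpha\bar hz^2$ and $\xi=v^\top x/v_0$. Since $(I-vv^\top)^{-1}=I+vv^\top/v_0^2$, every real $a$ satisfies
$$\|Px\|^2-z^2=(Px)^\top(I-vv^\top)Px\ \ge\ 2as-a^2(1+\xi^2).$$
Take $a=p\sigma^2$ and use $h\ge2\alpha\bar hps$. This gives
$$A\ge\alpha\bar h\big(\|Px\|^2-2ps\sigma^2+p^2\big)\ge Z+\alpha p^2\bar h\big(1-\sigma^4(1+\xi^2)\big).$$
By (8), $\xi=(r+z/\kappa)/\omega$. The Cauchy–Schwarz inequality and the definition of $\omega$ give
$$\xi^2\le2m^2+\frac{\epsilon^3}\eta\Big(r-m+\frac z\kappa\Big)^2 .$$
Now $\sigma^4(1+2m^2)\le(1-m^2)^2(1+2m^2)\le1$ and $\alpha p^2\le\eta$. Therefore
$$A\ge Z-\epsilon^3\bar h(r-m+z/\kappa)^2\ge(1-2\epsilon)Z-2\epsilon^3C .$$
As $S\le U$, we conclude that
$$\langle Z\rangle\le\langle A\rangle+O(\epsilon)U.\tag{10}$$

*Growth of the potential.* Using the same pair $(v,v_0)$ at time $t+1$, and writing $\mathbb E_t$ for expectation over $y_t$, we get
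$$\alpha(\mathbb E_t\Psi_{t+1}-\Psi_t)\ge U\|v\|^2-Z+2\alpha\kappa\bar hz(m-r)\ge U\|v\|^2-Z-\epsilon(Z+C).$$
Summing and using (10),
$$U\langle\|v\|^2\rangle\le\langle A\rangle+O(\epsilon)U+\frac\alpha T\mathbb E\Psi_{T+1}.\tag{11}$$

*The final potential.* Write $w_{T+1}=\sum_tk_t(y_t-m_t)+\sum_tk_t(m_t-r_t)$. The first sum is a martingale with second moment $O(T)$, by (2). By (2) and Cauchy–Schwarz, the second has norm at most $\sqrt{(qT+1/b)\sum_tC_t}$. Thus, as $T\to\infty$,
$$\mathbb E\|w_{T+1}\|\le T\sqrt{qU}+O(\sqrt T).\tag{12}$$
Since $\Psi_{T+1}\le\operatorname{Tr}P_{T+1}+2\kappa(\|w_{T+1}\|+\omega)$, the last term of (11) is at most $B+2\epsilon U+O(T^{-1/2})$. Together with (9), this proves the lemma. ∎

### C. Proof of Lemma 8

Call a round *good* if $|h_t-\eta|\le\epsilon\eta\bar\eta$ and $\sigma_t^2\ge1-\epsilon$. By (7) and $\bar h_t\le\bar\eta+|h_t-\eta|$, every other round has $A_t\ge\epsilon^2dU/2$. So the expected fraction of rounds that are not good is at most $2/(\epsilon^2d)$. In a good round $s_t\le2p$.

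Put $\tau_0=p/\epsilon^3$, $\gamma=1/(12\bar\eta)$ and $j=d/24-1$. Define
$$N_t(\tau)=w_t^\top(P_t+\tau I)^{-1}w_t,\qquad\Lambda_t=-\frac1\gamma\ln\int_{\tau_0}^\infty e^{-\gamma N_t(\tau)}\tau^{-j-1}\,d\tau .$$
Let $\beta_t\le1/\tau_0$ be the mean of $1/\tau$ under the probability density proportional to this integrand. Define $N_t^+$ and $\Lambda_t^+$ in the same way from the pair $(w_{t+1},P_{t+1}-qI)$.

*A lower bound on $\beta_t$.* In the variable $\beta=1/\tau$, the density is proportional to $\beta^{j-1}e^{-\gamma N_t}$, and $0\le dN_t/d\beta\le\|w_t\|^2$. The function $\beta^j(1-\tau_0\beta)e^{-\gamma N_t}$ vanishes at both ends of $[0,1/\tau_0]$. Integrating its derivative gives $j-(j+1)\tau_0\beta_t\le\gamma\|w_t\|^2\beta_t$. Since $(j+1)/\gamma=d\bar\eta/2$, we obtain
$$\beta_t\ge\frac{(1-\epsilon)\,d\bar\eta}{2(\|w_t\|^2+W_0)}.\tag{13}$$

*The observation step.* Drop the index $t$, and put
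$$\ell=k^\top(P+\tau I)^{-1}k<\bar h,\qquad r_\tau=r-k^\top(P+\tau I)^{-1}w/\bar h .$$
The Sherman–Morrison formula gives
$$N^+(\tau)-N(\tau)+\bar h(y-r)^2=\frac{\bar h^2}{\bar h-\ell}(y-r_\tau)^2\ge(\bar h+\ell)(y-r_\tau)^2 .$$
By Cauchy–Schwarz, $\ell\ge h^2/(s+\tau)$. So $\ell\ge\ell_\tau$, where $\ell_\tau=(1-3\epsilon)\eta^2/\tau$ in a good round and $\ell_\tau=0$ otherwise. Note that $\ell_\tau\le\epsilon^3\bar\eta$.

Put $\phi_0=\min\{\bar h,2\bar\eta\}$, $\phi=\phi_0+\ell_\tau$, $\zeta=y-m$ and $\Delta=m-r_\tau$. Then $\gamma\phi\le1/4$, and
$$J_\tau:=N^+(\tau)-N(\tau)+\bar h(y-r)^2-\phi_0\zeta^2\ \ge\ \ell_\tau\zeta^2+\phi(2\zeta\Delta+\Delta^2).$$
Hoeffding's lemma gives
$$\mathbb E_te^{-2\gamma\phi(2\zeta\Delta+\Delta^2)}\le e^{(8\gamma^2\phi^2-2\gamma\phi)\Delta^2}\le1 .$$
Since $2\gamma\ell_\tau\zeta^2\le\epsilon$, we also have $\mathbb E_te^{-2\gamma\ell_\tau\zeta^2}\le1-2(1-\epsilon)\gamma\ell_\tau\sigma^2$. The inequality $e^{a+a'}\le\frac12(e^{2a}+e^{2a'})$ now yields
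$$\mathbb E_te^{-\gamma J_\tau}\le1-(1-5\epsilon)\frac{\gamma\eta^2}\tau\mathbf 1_{\rm good}.$$
Average over $\tau$ under the density above, and apply Jensen's inequality to $-\ln$. The result is
$$\mathbb E_t\Lambda_t^+-\Lambda_t\ge(1-5\epsilon)\eta^2\beta_t\mathbf 1_{\rm good}-C_t-(\bar h_t-2\bar\eta)_+ .\tag{14}$$

*The drift step.* We have $N_{t+1}(\tau)=N_t^+(\tau+q)$. Restrict the integral defining $\Lambda_t^+$ to $\tau\ge\tau_0+q$ and shift the variable. Then use $(1+q/\tau)^{-j-1}\ge e^{-(j+1)q/\tau}$ and Jensen's inequality. This gives
$$\Lambda_{t+1}\ge\Lambda_t^+-\frac{(j+1)q}\gamma\beta_{t+1}=\Lambda_t^+-\frac{\eta^2}2\beta_{t+1}.\tag{15}$$

*Summation.* Restricting the integral for $\Lambda_{T+1}$ to $\tau\ge\tau_0+\gamma\|w_{T+1}\|^2$ and using (12) shows that $\mathbb E\Lambda_{T+1}-\Lambda_1=O(\ln T)$. Also $\eta^2\beta_t\le\epsilon^3\eta\bar\eta\le2\epsilon^3dU$, so removing the indicator in (14) changes the average by at most $4\epsilon U$. Summing (14) and (15), we get for large $T$
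$$(\tfrac12-5\epsilon)\,\eta^2\langle\beta\rangle\le\langle C\rangle+\langle(\bar h-2\bar\eta)_+\rangle+5\epsilon U .$$
The middle term on the right vanishes if $\eta\le1/2$. It is always at most $\langle A\rangle$, because $(\bar h-2\bar\eta)_+\le(\bar h-\bar\eta)^2/\bar h\le A$ by (7).

Now substitute (13) and note that $d\eta^2\bar\eta/4=U\Theta$. The right side is $O(U)$, so the factor $1-O(\epsilon)$ on the left can be absorbed into the error term. ∎

### D. Proof of Lemma 9

Put $a=1-\theta$, $\beta=a/\sqrt p$ and $K=14a^{-5/2}$. We have $d\sqrt p\to\theta$, so eventually $p\le d^{-2}$ and $\beta\ge ad$. Also
$$dq=p^2-p^3+O(p^4),\qquad U\sim\frac p{2d},\qquad\eta=p+o(U).$$
Implied constants depend only on $a$, and matrix errors are in operator norm.

*The strategy.* Start from $P_1=0$ and idle for $\lceil p/q\rceil$ rounds. Then play $M=\lceil p^{-5}\rceil$ cycles of $d$ rounds each. Let $(w,P)$ be the state at the start of a cycle. If $\|w\|>K+2$, the strategy *stops*, and all remaining rounds are idle.

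Otherwise the cycle is *active*. Write $w=\|w\|e$ with $\|e\|=1$, and choose an orthonormal basis $o_1,\dots,o_d$ with $o_i^\top e=d^{-1/2}$ for all $i$. Put
$$G=a^2ee^\top+\frac{d-a^2}{d-1}(I-ee^\top).$$
The inputs of the cycle are $G^{1/2}o_1,\dots,G^{1/2}o_d$. They are unit vectors, and they satisfy
$$\sum x_tx_t^\top=G,\qquad x_t^\top w=a\|w\|/\sqrt d,\qquad a^2I\preceq G\preceq2I .$$
The label $y_t\in\{-1,1\}$ has mean $m_t=r_t-\beta f_t$, where $f_t=k_t^\top w_t$. We check below that $|m_t|\le1$.

*Estimates within a cycle.* We claim that $\frac p2I\preceq P\preceq\frac{2p}aI$ at the start of every active cycle. This holds for the first one.

Assume it holds for a given cycle. During that cycle $(P^{-1}+G)^{-1}\preceq P_t\preceq P+dqI$. So $P_t=P+O(p^2)$ and $k_t=Px_t+O(p^2)$. The matrix at the end of the cycle is therefore
$$P+p^2I-PGP+O(dp^3)=(P^{-1}+G)^{-1}+p^2I+o(p^2).$$
Its eigenvalues lie between $\frac p2+\frac{p^2}2-o(p^2)$ and $\frac{2p}a-3p^2+o(p^2)$. This proves the claim.

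Each round moves $w_t$ by $O(p)$ as long as $\|w_t\|\le K+3$. Hence $\|w_t-w\|=O(dp)=O(1/d)$ throughout the cycle. Since $\beta f_t=O(\sqrt p)=O(1/d)$,
$$r_t,\ m_t=a\|w_t\|/\sqrt d+O(1/d).\tag{16}$$
For large $d$ both lie in $[-1,1]$, so the strategy is well defined. Moreover $\|k_t\|\,|y_t-r_t|\le6p/a$.

*Stopping is unlikely.* We have
$$\|w_{t+1}\|^2-\|w_t\|^2=2f_t(y_t-m_t)-2\beta f_t^2+\|k_t\|^2(y_t-r_t)^2 .\tag{17}$$
Within a cycle, $f_t=x_t^\top Pw+O(p/d)$ and $\sum(x_t^\top Pw)^2\ge a^2p^2\|w\|^2/4$. So if the cycle starts with $\|w\|\ge K$, then
$$\beta\sum f_t^2\ge ad\cdot a^2p^2K^2/5\ge36dp^2/a^2 .$$
In this case (17) shows that $\frac\beta2\|w_t\|^2$ increases over the cycle by at most $\sum[\beta f_t(y_t-m_t)-\beta^2f_t^2/2]$. By Hoeffding's lemma, the exponential of this sum has conditional mean at most one.

A cycle that starts with $\|w\|<K$ ends with norm at most $K+1$. Thus every cycle increases $\mathbb Ee^{\beta\|w\|^2/2}$ by at most $e^{\beta(K+1)^2/2}$. By Markov's inequality, the probability of stopping is at most $(M+1)e^{-\beta}=o(1/d)$.

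*Four telescoping sums.* From now on, $\langle\cdot\rangle$ denotes the expected sum over active rounds divided by their expected number, which is $dM(1-o(1/d))$. Each quantity that we telescope changes by $O(d)$ in total, so its average increment is $O(p^5)$.

First, telescoping $\operatorname{Tr}P_t$ gives
$$\langle h^2\rangle\le\langle\|k\|^2\rangle\le dq+O(p^5)\le p^2 .\tag{18}$$

Second, the increment of $\ln\det P_t$ is
$$\ln\det\big(I+q(P_{t+1}-qI)^{-1}\big)-\ln(1+s_t).$$
Over a cycle, the first term sums to $(1+O(p))\,p^2\operatorname{Tr}P^{-1}$. Both $\sum\ln(1+s_t)$ and $\sum h_t$ equal $(1+O(p))\operatorname{Tr}(PG)$. Expanding the squared Frobenius norm of $P^{1/2}G^{1/2}-pP^{-1/2}$ gives
$$\tfrac12\big(\operatorname{Tr}(PG)+p^2\operatorname{Tr}P^{-1}\big)\ge p\operatorname{Tr}G^{1/2}=p\Big(d-\frac{(1-a)^2}2+O(1/d)\Big).$$
The two terms of the increment have the same average up to $O(p^5)$. Therefore
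$$\langle h\rangle\ge p-\frac p{2d}\big((1-a)^2+o(1)\big).\tag{19}$$
Together with (18), this implies $\langle(h-p)^2\rangle=O(p^2/d)$.

Third, telescope $\|w_t\|^2$ using (17). Since $\mathbb E_t(y_t-r_t)^2\le1+O(p)$, inequality (18) gives
$$\langle f^2\rangle\le(1+o(1))\frac{p^2}{2\beta}.\tag{20}$$

Fourth, the increment of $w_t^\top P_tw_t$ is at least
$$q\|w_t\|^2-f_t^2/\bar h_t+2(y_t-r_t)\,k_t^\top P_{t+1}w_t .$$
The last term has conditional mean $O(\beta p^2|f_t|)$. By (20) its average is $O(p^{11/4})$, which is $o(q)$ because $q\ge p^{5/2}/2$. Hence
$$\langle\|w\|^2\rangle\le(1+o(1))\frac{p^2}{2\beta q}+o(1)=\frac\theta{2a}+o(1).\tag{21}$$

*The payoff.* In an active round $\pi_t\ge h_t-h_tm_t^2-\beta^2f_t^2$. By (16), (21) and the bound on $\langle(h-p)^2\rangle$,
$$\langle hm^2\rangle\le p\langle m^2\rangle+O(p\,d^{-3/2})\le\frac p{2d}(a\theta+o(1)).$$
By (20), also $\beta^2\langle f^2\rangle\le\frac p{2d}(a\theta+o(1))$. Combining these with (19),
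$$\langle\pi\rangle\ge p-\frac p{2d}\big((1-a)^2+2a\theta+o(1)\big)=\eta-\big(2\theta-\theta^2+o(1)\big)U .$$

Finally, apply Lemma 2(b) with $n=\lceil p^{-3}\rceil$. The cost $c\|w_{T+1}\|^2/n$ is $O(1)$, and the expected fraction of idle rounds is $o(1/d)$. Both change the average payoff by $o(U)$. ∎
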